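\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of Exact Recovery for Randomly Sampled Diffused Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse input that has diffused over a graph can often be recovered from a few random vertices by $L_1$ minimization. Lai, Chai and Xu bounded the required number of samples by constructing a dual certificate with the golfing scheme. This paper gives a short, self-contained proof that needs no certificate, no splitting of the samples and no Bernstein inequality. We minimize one convex potential over the bad directions that the samples have not yet excluded, and show that each new sample raises this minimum on average. The resulting bound holds for every invertible diffusion matrix and every fixed sparse input. It implies the theorem of Lai, Chai and Xu, with constant $45$, under a normalization that their proof uses but their statement omits. A counterexample shows that their statement is false if the normalization is simply dropped.
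\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, random sampling, compressed sensing, null space, strong convexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ata} on a large network can rarely be observed at every vertex, so graph signal processing needs guarantees for reconstruction from samples \cite{ortega}. For band-limited signals, random sampling is well understood \cite{puy}. A signal produced by the diffusion of $k$ sources is harder to treat, because the locations of the sources are unknown. For this model on $n$ vertices, the main theorem of Lai, Chai and Xu \cite{lcx} asserts exact recovery from a number of samples proportional to $k\log n$, with factors measuring the incoherence and conditioning of the diffusion.

Guarantees of this type come from compressed sensing. The Fourier case was settled in \cite{crt} by combinatorial moment estimates, and general orthogonal matrices were treated in \cite{cr} for inputs with random signs. For arbitrary fixed signs, the simplest proofs known to us use the golfing scheme of Gross \cite{gross}. It was adapted to sparse vectors in \cite{cp} (see also \cite[Ch.~12]{fr}) and to non-orthogonal measurements in \cite{kg,lee}. The proof in \cite{lcx} belongs to this family. It derives three concentration estimates from the vector and matrix Bernstein inequalities and proves an inexact duality lemma. It then builds a certificate from batches of unequal size, discarding the batches that fail.

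Among recent works, \cite{hariri,yan} replace golfing in matrix completion by certificates controlled through high moments. Ref.~\cite{bik} combines an entropy potential with a multiscale counting argument to prove restricted isometry for flat orthogonal matrices. Its guarantee covers all sparse inputs at once and takes on the order of $k\log(2k)\log(2en/k)$ samples.

Two questions motivate this paper:
\begin{itemize}
\item Can recovery of a fixed input at the rate $k\log n$ be proved directly, without a certificate or matrix concentration?
\item Which properties of the diffusion matrix does this rate really depend on?
\end{itemize}

Our answers are as follows:
\begin{itemize}
\item \textbf{An elementary proof}. Recovery can fail only if the null space of the sampled matrix meets one of $k+1$ fixed convex sets. One inequality, applied once per sample, shows that this is unlikely. The tools are Taylor's formula and the inequalities of Cauchy--Schwarz and Markov.
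\item \textbf{A scale-invariant sampling bound}. The proof gives an explicit exponential failure probability in terms of a single parameter. The bound of \cite{lcx} follows under a normalization used tacitly there, and we show that it can fail for unnormalized matrices.
\end{itemize}

\textbf{Notations}. $X^*$ is the transpose of $X$ (conjugated in the complex case), and $\|X\|_2$ is its spectral norm. We write $e_j$ for the coordinate vectors and $\mathbf 1$ for the all-one vector. $D_\K$ is the coordinate projection onto an index set $\K$, and $v_\K=D_\K v$. The number of nonzero entries of $v$ is $\|v\|_0$. Logarithms are natural, and $\operatorname{sgn}(0)=0$.

\section{Problem Formulation}

\subsection{Network and Diffusion Model}
A graph with $n\ge2$ vertices carries the signal $x=H\alpha$. The diffusion matrix $H=(h_{i,j})\in\R^{n\times n}$ is known. The input $\alpha\in\R^n$ is fixed but unknown, and $\|\alpha\|_0\le k$ with $1\le k\le n$. Throughout, $\K$ is a set of $k$ vertices that contains the support of $\alpha$.

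\subsection{Sampling and Recovery}
The vertices $\M=\{\omega_1,\dots,\omega_m\}$ are drawn independently and uniformly, with repetitions allowed. Row $t$ of $H_\M\in\R^{m\times n}$ is row $\omega_t$ of $H$. From the observation $y=H_\M\alpha$ one solves
\[
(P_1)\qquad \min_{\beta}\ \|\beta\|_1\quad\text{s.t.}\quad H_\M\beta=y .
\]
We say that recovery is \emph{exact} if $\alpha$ is the unique minimizer of $(P_1)$. This is the conclusion meant in \cite[Theorem 1]{lcx}; see the sentence introducing that theorem and Lemma~6 there.

\section{Main Result}
We keep the assumption and the parameters of \cite{lcx}.

\begin{assumption}\label{ass}
The matrix $\E H_\M^*H_\M=\frac mn H^*H$ is invertible.
\end{assumption}

Accordingly, put
\[
\Gamma\triangleq m\,[\E H_\M^*H_\M]^{-1}=n(H^*H)^{-1}.
\]

\begin{definition}[Incoherence]
The parameter $\mu$ is the largest absolute value of an entry of $H$ or of $H\Gamma$.
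\end{definition}

\begin{definition}[Sparse Condition Number \cite{kg}]
Let $\lambda_{\max}(k,X)$ and $\lambda_{\min}(k,X)$ be the maximum and minimum of $\|Xv\|_2$ over unit vectors with $\|v\|_0\le k$. Their ratio is $\operatorname{cond}(k,X)$, and
\[
\kappa(\Gamma)\triangleq\max\{\operatorname{cond}(k,\Gamma),\operatorname{cond}(k,\Gamma^{-1})\}.
\]
\end{definition}

Our bound involves $H$ only through
\begin{equation}\label{rho}
\rho\triangleq\|D_\K\Gamma D_\K\|_2\cdot\max_{i,j}|h_{i,j}|^2 .
\end{equation}
Like the problem $(P_1)$, this number does not change when $H$ is multiplied by a nonzero constant.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, recovery is exact except with probability at most
\begin{equation}\label{tail}
(k+1)k^2(n+1)\exp\Big(-\frac{m}{9k\rho}\Big).
\end{equation}
In particular, for $0<\eta<1$, recovery is exact with probability at least $1-\eta$ once $m\ge9k\rho\log(3n^4/\eta)$.
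\end{theorem}

Section~\ref{sec:proof} contains the whole proof. The main theorem of \cite{lcx} is the following consequence.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{norm}
\|D_\K\Gamma D_\K\|_2\le\kappa(\Gamma),
\end{equation}
or merely that $\rho\le\mu^2\kappa(\Gamma)$. Let $\varepsilon>0$ and $C=45$. If
\begin{equation}\label{lcxbound}
m\ge C(1+\varepsilon)\mu^2k\,\kappa(\Gamma)(\log n+\log\mu),
\end{equation}
then recovery is exact with probability at least $1-3n^{-1-5\varepsilon}$, which exceeds $1-e^{-\varepsilon}-3/n$.
\end{corollary}

\emph{Proof:} A diagonal entry of the identity $\frac1nH^*(H\Gamma)=I$ gives $\mu\ge1$, and \eqref{norm} gives $\rho\le\mu^2\kappa(\Gamma)$. Hence $m/(9k\rho)\ge5(1+\varepsilon)\log n$. The factor in front of the exponential in \eqref{tail} is at most $3n^4$. \done

\begin{remark}\label{rem:norm}
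Condition \eqref{norm} is missing from the statement of \cite[Theorem 1]{lcx}, but the proof there uses it, in the last step of the variance bound in Lemma~5. That proof also uses $\|D_\K\Gamma^{-1}D_\K\|_2\le\kappa(\Gamma)$ in Lemma~3, which we do not need. Condition \eqref{norm} is a normalization. Indeed,
\[
\|D_\K\Gamma D_\K\|_2\le\lambda_{\max}(k,\Gamma)\le\kappa(\Gamma)\lambda_{\min}(k,\Gamma),
\]
so it holds for every $\K$ as soon as $\lambda_{\min}(k,\Gamma)\le1$. Every invertible $H$ can be scaled to achieve this. Scaling preserves $(P_1)$ and $\kappa(\Gamma)$ but changes $\mu$, which must therefore be computed afterwards. Section~\ref{sec:scale} shows that the statement with no condition on the scale is false.
\end{remark}

\begin{remark}\label{rem:bounded}
Since $\Gamma=\frac1n(H\Gamma)^*(H\Gamma)$, the diagonal entries of $\Gamma$ are at most $\mu^2$. The same is then true of the smallest eigenvalue of its $\K\times\K$ block. Suppose that $|h_{i,j}|\le1$, as in the binary diffusion model of \cite{lcx}. Then $\rho\le\mu^2\kappa_\K$, where $\kappa_\K$ is the ordinary condition number of that block. For such $H$, Corollary~\ref{cor} holds without any normalization if $\kappa(\Gamma)$ is replaced by $\kappa_\K$.
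\end{remark}

\begin{remark}\label{rem:kg}
The closest predecessor of \cite{lcx} is the theorem of Kueng and Gross \cite[Theorem 2]{kg}. They fix the scale explicitly, in such a way that their condition number equals $\|\Gamma\|_2$. They also assume a second incoherence condition, corresponding to the bound on $H\Gamma$, and ask whether it can be removed \cite[Sec.~4]{kg}. The entries of $H\Gamma$ do not appear in \eqref{rho}. Thus Theorem~\ref{main}, extended as in Remark~\ref{rem:general}, removes this condition from their Theorem~2.
\end{remark}

\section{An Unnormalized Diffusion Model}\label{sec:scale}
This section justifies the presence of \eqref{norm} in Corollary~\ref{cor}. It is not used in the proof of Theorem~\ref{main}.

\begin{proposition}\label{counter}
Let $r\ge2$ be a power of two, $n=2r^{10}$ and $k=1$. There is a symmetric, invertible matrix $H$ with non-negative entries, $\mu=8r$ and $\kappa(\Gamma)\le2$ that has the following property. For every $m<r^4/4$, with probability at least $1-r^{-2}$, the input $\alpha=e_1$ is not a minimizer of $(P_1)$.
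\end{proposition}

For any fixed $C$ and $\varepsilon$, the right side of \eqref{lcxbound} is here $O(r^2\log r)$. So $m=r^3$ satisfies \eqref{lcxbound} for large $r$, and yet recovery fails with probability tending to one.

\emph{Proof:} Write $N=r^{10}=4^d$, and let $W$ be the $d$-th Kronecker power of the $4\times4$ matrix $\mathbf1\mathbf1^*-2I$. It is symmetric with entries $\pm1$, and it satisfies $W^2=NI$ and $W\mathbf1=\sqrt N\mathbf1$. The matrix $U=W+\mathbf1\mathbf1^*$ has entries in $\{0,2\}$, and
\[
NU^{-1}=W-\frac{\mathbf1\mathbf1^*}{1+\sqrt N},\qquad\|U^{-1}\|_2=\frac1{\sqrt N}.
\]
Define
\[
H=B\otimes U,\qquad B=\begin{pmatrix}r+1/r&2r\\2r&4r\end{pmatrix}.
\]
The largest entry of $H$ is $8r$. As $\det B=4$, the entries of $H\Gamma=nH^{-1}=2B^{-1}\otimes NU^{-1}$ are at most $4r$ in absolute value. Hence $\mu=8r$.

Next, $\operatorname{cond}(1,X)$ is the ratio of the largest to the smallest column norm of $X$, and $\Gamma^{\mp1}$ is a multiple of $B^{\pm2}\otimes U^{\pm2}$. Each of $U^{\pm2}$ is a linear combination of $I$ and $\mathbf1\mathbf1^*$, so its columns have equal norms. The second column of $B$ lies entrywise between the first column and twice the first column, and the same follows for $B^2$. The column norms of $16B^{-2}$ are those of $B^2$ in reverse order. Hence $\kappa(\Gamma)\le2$.

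Except with probability at most $\binom m2/n\le r^{-2}$, there is no $i\le N$ for which both $i$ and $N+i$ are sampled. On this event, define $z\in\R^N$ by $z_i=U_{i,1}/(2r^2)$ if vertex $i$ is sampled and $z_i=0$ otherwise. In block form, take $\alpha=(e_1,0)$ and $\beta=(0,\frac12e_1+U^{-1}z)$. Then
\[
H(\beta-\alpha)=\big(2rz-r^{-1}Ue_1,\ 4rz\big)
\]
vanishes at every sampled vertex, so $\beta$ is feasible. Moreover,
\[
\|\beta\|_1\le\tfrac12+\sqrt N\|U^{-1}z\|_2\le\tfrac12+\frac{\sqrt m}{r^2}<1=\|\alpha\|_1 .
\]
\done

In this example $\rho\le\mu^2\Gamma_{1,1}\le\mu^4=O(r^4)$ by Remark~\ref{rem:bounded}. Theorem~\ref{main} therefore gives the correct number of samples up to a logarithmic factor.

\section{Proof of Theorem \ref{main}}\label{sec:proof}
We reveal the samples one at a time and follow the minimum of a strongly convex function over a shrinking convex set. This way of measuring progress goes back to Bregman projections \cite{bregman} and is used, for instance, to bound the number of rounds of totally corrective boosting \cite{boost}. The strong convexity of entropy in the $L_1$-norm is standard in mirror descent \cite{bt}; a signed, smoothed entropy similar to ours appears in \cite{ghs}. Averaging the progress over one random row is the idea behind the randomized Kaczmarz method \cite{sv}. Here these devices are applied to the directions that obstruct recovery, with a potential that is quadratic on $\K$ and entropic off $\K$. No result of those works is assumed.

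By scaling, we may suppose that $\max_{i,j}|h_{i,j}|=1$, so that $\rho=\|D_\K\Gamma D_\K\|_2$. The rows $a_1,\dots,a_m$ of $H_\M$ are independent, and $\E a_t^*a_t=\Gamma^{-1}$. We need two facts about them: for every fixed $v\in\R^n$,
\begin{equation}\label{rows}
|a_tv|\le\|v\|_1,\qquad \E|a_tv|^2\ge\|v_\K\|_2^2/\rho .
\end{equation}
The first is immediate. The second follows from the Cauchy--Schwarz inequality:
\[
\|v_\K\|_2^4=\langle\Gamma^{1/2}v_\K,\Gamma^{-1/2}v\rangle^2\le\rho\|v_\K\|_2^2\cdot\E|a_tv|^2 .
\]

\subsection{Reduction to Convex Slices}
Let $s=\operatorname{sgn}(\alpha)$ and $\mathcal U=\{s\}\cup\{e_j:j\in\K\}$. Define the compact convex sets
\begin{align*}
\mathcal B&=\{v\in\R^n:\|v_\K\|_\infty\le1,\ \|v_{\K^c}\|_1\le1\},\\
\mathcal B_u&=\{v\in\mathcal B:\langle u,v\rangle=1\},\qquad u\in\mathcal U .
\end{align*}

\begin{lemma}[Convex Slices]\label{slices}
If recovery is not exact, then $\ker H_\M$ meets $\mathcal B_u$ for some $u\in\mathcal U$.
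\end{lemma}

\emph{Proof of Lemma \ref{slices}:} There is a nonzero $v\in\ker H_\M$ with
\[
\|\alpha\|_1\ge\|\alpha-v\|_1\ge\|\alpha\|_1-\langle s,v\rangle+\|v_{\K^c}\|_1 .
\]
Thus $\|v_{\K^c}\|_1\le\langle s,v\rangle$, and in particular $v_\K\ne0$. Multiply $v$ by a positive number so that $\max\{\langle s,v\rangle,\|v_\K\|_\infty\}=1$. Then $v\in\mathcal B$. Either $v\in\mathcal B_s$, or one of $\pm v$ lies in $\mathcal B_{e_j}$ for some $j\in\K$. \done

\subsection{A Strongly Convex Potential}
Set $Q(v)=k\|v_\K\|_2^2$ and
\[
\Phi(v)=Q(v)+\sum_{j\notin\K}\int_0^{|v_j|}\!\log(1+n\xi)\,d\xi-\log(1+n).
\]
Let $v\in\mathcal B_u$. The sum above lies between $0$ and $\log(1+n)$, and $1=\langle u,v\rangle\le\|v_\K\|_1\le\sqrt{Q(v)}$. Therefore
\begin{gather}
1\le Q(v)\le k^2,\qquad\|v\|_1^2\le4Q(v),\label{Q}\\
1-\log(1+n)\le\Phi(v)\le Q(v).\label{range}
\end{gather}

\begin{lemma}[Quadratic Growth]\label{growth}
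If $v$ minimizes $\Phi$ over a convex set $S\subseteq\mathcal B$, then
\[
\Phi(w)\ge\Phi(v)+\tfrac15\|w-v\|_1^2\quad\text{for all }w\in S .
\]
\end{lemma}

\emph{Proof of Lemma \ref{growth}:} The function $\Phi$ is twice continuously differentiable. Its Hessian at $z\in\mathcal B$ is diagonal with entries $1/c_j$, where $c_j=1/(2k)$ for $j\in\K$ and $c_j=|z_j|+1/n$ for $j\notin\K$. Since $\sum_jc_j\le\frac12+1+1$, the Cauchy--Schwarz inequality gives, for every $d\in\R^n$,
\[
d^*\nabla^2\Phi(z)\,d=\sum_j\frac{d_j^2}{c_j}\ge\frac25\|d\|_1^2 .
\]
Apply Taylor's formula at $v$ with $d=w-v$. The linear term is non-negative because $v$ is a minimizer over $S$. \done

\subsection{Contraction under Sampling}

\begin{lemma}[Escape from a Slice]\label{escape}
For each $u\in\mathcal U$,
\[
\mathbb P\{\mathcal B_u\cap\ker H_\M\ne\emptyset\}\le k^2(n+1)\,e^{-m/(9k\rho)} .
\]
\end{lemma}

\emph{Proof of Lemma \ref{escape}:} Let $G(x)=e^{x-1}$ for $x\le1$ and $G(x)=x$ for $x\ge1$. This function is positive, increasing, convex and differentiable, and
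\begin{equation}\label{G}
G(x)=G'(x)\max\{1,x\}.
\end{equation}
For $0\le t\le m$, put
\[
S_t=\{v\in\mathcal B_u:a_1v=\dots=a_tv=0\}
\]
and $Z_t=1/G(\min_{S_t}\Phi)$, with $Z_t=0$ if $S_t$ is empty. By \eqref{Q} and \eqref{range}, we have $Z_0\le n+1$, and $Z_m\ge k^{-2}$ whenever $S_m$ is nonempty. By Markov's inequality, it thus suffices to prove
\begin{equation}\label{contract}
\E[Z_t\mid a_1,\dots,a_{t-1}]\le e^{-1/(9k\rho)}Z_{t-1}.
\end{equation}

Fix $a_1,\dots,a_{t-1}$. If $S_{t-1}$ is empty, both sides vanish. Otherwise let $v$ minimize $\Phi$ over $S_{t-1}$, and set
\[
X=\frac{|a_tv|^2}{5Q(v)} .
\]
The vector $v$ does not depend on $a_t$, so \eqref{rows} and \eqref{Q} give
\[
0\le X\le\frac45,\qquad\E X\ge\frac1{5k\rho}.
\]
Every $w\in S_t$ lies in $S_{t-1}$ and satisfies $\|w-v\|_1\ge|a_t(w-v)|=|a_tv|$. Lemma~\ref{growth} then yields $\Phi(w)\ge\Phi(v)+Q(v)X$. Using the convexity of $G$, followed by $Q(v)\ge\max\{1,\Phi(v)\}$ and \eqref{G}, we obtain
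\begin{align*}
G(\Phi(w))&\ge G(\Phi(v))+G'(\Phi(v))\,Q(v)X\\
&\ge(1+X)\,G(\Phi(v)).
\end{align*}
Consequently, whether or not $S_t$ is empty,
\[
Z_t\le\frac{Z_{t-1}}{1+X}\le\Big(1-\frac59X\Big)Z_{t-1}.
\]
The last factor in parentheses has mean at most $1-1/(9k\rho)$, which proves \eqref{contract}. \done

Theorem~\ref{main} follows from Lemmas~\ref{slices} and \ref{escape} by a union bound over the at most $k+1$ elements of $\mathcal U$. \done

\begin{remark}\label{rem:general}
Only independence and \eqref{rows} were used. Theorem~\ref{main} therefore holds for independent copies of any bounded random row $a$ with invertible $\E a^*a=\Gamma^{-1}$, where $\max_{i,j}|h_{i,j}|$ is replaced by an almost sure bound on the entries of $a$. It also holds over $\mathbb C$. In that case, use the inner product $\operatorname{Re}u^*v$, and replace $\pm v$ in Lemma~\ref{slices} by a unimodular multiple of $v$. In Lemma~\ref{growth}, a coordinate $j\notin\K$ now contributes a real $2\times2$ Hessian block. Its eigenvalues are $1/c_j$ and $\log(1+n|z_j|)/|z_j|\ge1/c_j$, both equal to $n$ at $z_j=0$. The same lower bound follows, and nothing else changes.
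\end{remark}

\section{Conclusion}
Exact recovery of a diffused $k$-sparse input from $O(k\rho\log n)$ random vertices follows from a single contraction estimate for a convex potential. The argument recovers the bound of \cite{lcx} under the normalization on which its original proof relies, and it gives a valid replacement for that bound at every other scale. Noisy observations and approximately sparse inputs have not been treated here, and it would be useful to know whether they admit an equally short proof.

\begin{thebibliography}{99}
\bibitem{ortega} A. Ortega, P. Frossard, J. Kova\v{c}evi\'c, J. M. F. Moura, and P. Vandergheynst, ``Graph signal processing: Overview, challenges, and applications,'' \emph{Proc. IEEE}, vol.~106, 2018.
\bibitem{puy} G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, ``Random sampling of bandlimited signals on graphs,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~44, 2018.
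\bibitem{lcx} Y. Lai, L. Chai, and J. Xu, ``On random sampling of diffused graph signals with sparse inputs on vertex domain,'' arXiv:2412.20041, 2024.
\bibitem{crt} E. J. Cand\`es, J. Romberg, and T. Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{cr} E. J. Cand\`es and J. Romberg, ``Sparsity and incoherence in compressive sampling,'' \emph{Inverse Problems}, vol.~23, 2007.
\bibitem{gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{cp} E. J. Cand\`es and Y. Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
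\bibitem{kg} R. Kueng and D. Gross, ``RIPless compressed sensing from anisotropic measurements,'' \emph{Linear Algebra Appl.}, vol.~441, 2014. Numbering as in arXiv:1205.1423.
\bibitem{lee} K. Lee, Y. Li, K. H. Jin, and J. C. Ye, ``Unified theory for recovery of sparse signals in a general transform domain,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{hariri} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{bik} W. Burstein, A. Iosevich, and B. Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.
\bibitem{bregman} L. M. Bregman, ``The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~7, 1967.
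\bibitem{boost} M. K. Warmuth, J. Liao, and G. R\"atsch, ``Totally corrective boosting algorithms that maximize the margin,'' in \emph{Proc. ICML}, 2006.
\bibitem{bt} A. Beck and M. Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \emph{Oper. Res. Lett.}, vol.~31, 2003.
\bibitem{ghs} U. Ghai, E. Hazan, and Y. Singer, ``Exponentiated gradient meets gradient descent,'' in \emph{Proc. ALT}, 2020.
\bibitem{sv} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol.~15, 2009.
\end{thebibliography}

\end{document}
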